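# The Cost of Many Retention Constraints: Optimal Sample Complexity of Non-Convex Learning with Sampled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Improving a model without degrading $m$ protected tasks is a non-convex problem with $m$ noisy inequality constraints. Li et al. (2024) found an $\epsilon$-KKT solution in $O(\epsilon^{-7}\delta^{-3})$ iterations, where $\delta$ is a regularity constant, and later work reached $O(m\epsilon^{-5})$. We determine the joint dependence on the accuracy, the regularity and the number of constraints. Under a local error bound with constant $\nu$, the minimax number of single-constraint queries is
$$\tilde\Theta\big(\nu^{-3}\epsilon^{-4}+m\,\nu^{-2}\epsilon^{-3}\big).$$
Thus about $1/(\nu\epsilon)$ constraints cost no more than one, and beyond this threshold linear growth in $m$ is unavoidable. When the condition of Li et al. holds near the feasible set, the rate is $\tilde\Theta(m^{3/2}\delta^{-3}\epsilon^{-4})$. The upper bound is attained by a single-loop method with three queries per iteration, and the lower bound holds for all randomized algorithms. The two bounds extend to noise of infinite variance, where they still match.

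## 1 Introduction

A deployed model is usually revised many times, and each revision should keep the abilities that have already been validated. Li et al. [1] express this requirement as
$$\min_{w\in\mathbb R^d}F(w)\quad\text{s.t.}\quad h_k(w)\le0,\quad k=1,\dots,m.\tag{1}$$
Here $F$ is the loss on a target task, and $h_k$ is the increase in loss on protected task $k$ relative to an old model $w_{\rm old}$. Their main theorem shows that a stochastic quadratic penalty method reaches an $\epsilon$-KKT solution, in expectation, after $O(\epsilon^{-7}\delta^{-3})$ iterations.

The number of protected tasks can be large: one experiment in [1] has $m=364$. Existing methods either evaluate every constraint at each step, or sample constraints and shorten the step accordingly. In both cases $m$ multiplies the whole complexity. This leaves open what an additional protected task really costs, and how that cost interacts with the regularity of the constraints.

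This paper answers both questions. Its contributions are as follows.

- We give a single-loop algorithm with complexity $\tilde O(\nu^{-3}\epsilon^{-4}+m\nu^{-2}\epsilon^{-3})$, in which $m$ enters only through a term of lower order in $\epsilon$ (Theorem 1). The guarantee holds with high probability and controls the violation at every iterate.
- We prove that both terms are necessary for every randomized algorithm (Theorem 2).
- With regularity assumed only at the iterates, as in [1], we obtain $\tilde O(m^{3/2}\delta^{-3}\epsilon^{-4}+m^3\delta^{-4}\epsilon^{-3})$. The leading term is optimal in all three parameters, and the bound does not depend on the size of the contrastive dataset.
- Both theorems need only a bounded $r$-th moment of the noise, for any $r\in(1,2]$.

## 2 Related Work

**Constrained Learning.** After [1], Yang et al. [2] obtained $O(\epsilon^{-6})$ with a hinge penalty. The closest result is that of Chen et al. [3], who sample constraints and obtain $O(m\epsilon^{-5})$ with constant batch sizes. They need either mean-square Lipschitz constraint samples, or a double loop and logarithmic factors. Curtis et al. [4] obtain $\tilde O(\epsilon^{-6})$ without knowing any problem constants.

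Stronger oracles permit other rates. For equality constraints with mean-square smooth samples, Alacaoglu and Wright [5] obtain $\tilde O(\epsilon^{-5})$. Cui et al. [6] obtain $O(\epsilon^{-3})$ by further assuming Lipschitz Hessians and a full-rank Jacobian. In [4–6], one sample evaluates all $m$ constraints. We assume no continuity of the samples, and in our model the exponent $4$ cannot be lowered. Feasibility of all iterates was studied with log barriers by Usmanova et al. [7].

**Algorithmic Tools.** Our update of $w$ is the online-to-non-convex conversion of Cutkosky et al. [8], which was combined with clipping in [9] and extended to known convex sets in [10]. Correcting a moving average with a linearization comes from compositional optimization [11, 12]. Sampling constraints by exponential weights comes from sublinear algorithms for games [13]. The estimator in Lemma 2 is known; see [14].

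**Lower Bounds.** Chains whose next link is revealed with small probability are due to Arjevani et al. [15], and the heavy-tailed version is in [16]. Hiding a descent direction in a cone appears in [17]. To obtain the term linear in $m$, we build a chain in which each link is a random key whose coordinates are scattered among the constraints.

## 3 Notations and Preliminaries

**Notations.** Write $h=(h_1,\dots,h_m)^\top$, $\nabla h=[\nabla h_1,\dots,\nabla h_m]$ and $h_{\max}=\max_kh_k$. The feasible set is $\mathcal F$, the $k$-th basis vector is $e_k$, and $\mathrm{clip}_M$ is the projection onto the Euclidean ball of radius $M$. Fix $r\in(1,2]$ and put $q=r/(r-1)$. Bounded variance is the case $r=q=2$.

**Assumption 1.** $F$ and all $h_k$ have $1$-Lipschitz gradients, and $F(w_{\rm old})-\inf F\le1$.

**Assumption 2.** $-1\le h_k(w_{\rm old})\le0$ for all $k$.

**Assumption 3.** A query at $w$ uses fresh randomness and returns either $\hat\nabla F(w)$ or, for one chosen $k$, the pair $(\hat h_k(w),\hat\nabla h_k(w))$. These estimates are unbiased, and
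$$\mathbb E\|\hat\nabla F\|^r\le1,\qquad\mathbb E\|\hat\nabla h_k\|^r\le1,\qquad\mathbb E|\hat h_k-h_k|^r\le1.$$

In particular, $F$ and $h_k$ are $1$-Lipschitz. Other constants reduce to $1$ after dividing $F$ and $h$ by a common number.

**Assumption 4.** One of the following holds, with $\delta,\nu,\kappa\in(0,1]$.

- **(R1)** $\|\nabla h(w)[h(w)]_+\|\ge\delta\|[h(w)]_+\|$ at every iterate $w$. In this case set $\nu=\delta/\sqrt m$.
- **(R2)** $\mathrm{dist}(w,\mathcal F)\le h_{\max}(w)/\nu$ whenever $0<h_{\max}(w)\le\kappa$.
- **(R3)** For each $w\in\mathcal F$ there is $x$ with $\|x\|\le1$ and $\langle\nabla h_k(w),x\rangle\ge\nu$ for all $k$ with $h_k(w)\ge-\kappa$.

**Remark:** (R1) is the condition of [1], (R2) is a local error bound, and (R3) is a uniform Mangasarian–Fromovitz condition. The next two lemmas connect this setting with [1]. All proofs are in Appendix A.

**Lemma 1.** If the inequality in (R1) holds whenever $0<\|[h(w)]_+\|\le\sqrt m\,\kappa$, then (R2) holds with $\nu=\delta/\sqrt m$. If $\nabla h^\top\nabla h\succeq\delta^2I$ on $\mathcal F$, then (R3) holds with $\nu=\delta/\sqrt m$.

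**Lemma 2.** Let $F=\frac{\tau}{n_o}\sum_{i=1}^{n_o}(\log g_{1i}+\log g_{2i})$ be the contrastive objective of [1]. As in [1], suppose that each inner function is Lipschitz, takes values in $[c_g,C_g]$ with $c_g>0$, and has unbiased value and gradient samples of bounded variance. Then $\nabla F$ has an unbiased estimator whose second moment and expected number of samples are bounded independently of $n_o$.

**Definition 1.** A pair $(w,\lambda)$ with $\lambda\in\mathbb R^m_+$ is *$\epsilon$-stationary* if
$$\|\nabla F(w)+\nabla h(w)\lambda\|\le\epsilon\qquad\text{and}\qquad\sum_k\lambda_k|h_k(w)|\le\epsilon.$$

The remaining KKT condition, feasibility, is stated separately in each result.

## 4 Optimization with Many Retention Constraints

### 4.1 Efficient Optimization

Constraint samples serve two purposes. To find a descent direction, we sample a constraint in proportion to its multiplier, so the noise depends on $\|\lambda\|_1$ and not on $m$. To maintain an estimate $u_t$ of $h(w_t)$, we sample uniformly. Uniform sampling is affordable because the whole trajectory has length $O(1/\epsilon)$, and following one constraint to accuracy $\alpha$ takes $\tilde O(\alpha^{-q})$ samples per unit length.

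Let $p\in(0,1)$ be the failure probability. For large constants $C_1$ and $C_0$, chosen in this order, set
$$\Lambda=C_1/\nu,\qquad\mu=\epsilon/\Lambda,\qquad\ell=C_0\log\frac{2m}{\nu\epsilon p}.$$
Under (R1), use
$$P(u)=\sqrt{\epsilon^2+\rho^2\|[u]_+\|^2},\qquad\rho=\Lambda/\sqrt m,\qquad\alpha=\mu/(\Lambda\ell).\tag{2}$$
Under (R2) or (R3), use
$$P(u)=\Lambda\alpha\log\Big(1+\sum_ke^{(u_k-\theta)/\alpha}\Big),\qquad\alpha=\mu/\ell,\tag{3}$$
with $\theta=4\mu$ under (R2) and $\theta=-4\mu$ under (R3). The other parameters are
$$\eta=\frac{\mu^q}{\epsilon},\quad M=\alpha^{1-q},\quad D=\frac1\ell\min\Big\{\mu^{q+1},\ \eta\alpha,\ \frac{\alpha^q}m\Big\},\quad W=\Big\lceil\frac{\ell}{\mu^q}\Big\rceil,\quad T=W\Big\lceil\frac1{\epsilon DW}\Big\rceil.$$

**Algorithm 1.**

*Initialization.* Set $w_0=w_{\rm old}$, except under (R3), where $w_0$ results from one inward step (Appendix A.3). Compute $u_0$ with $\|u_0-h(w_0)\|_\infty\le\alpha$, and set $v_0=0$.

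*For $t=0,\dots,T-1$:*

1. Set $\lambda_t=\nabla P(u_t)$. Draw $j_t$ with probabilities proportional to $\lambda_t$ (arbitrarily if $\lambda_t=0$), and set
$$g_t=\mathrm{clip}_{1/\eta}\big(\hat\nabla F(w_t)+\|\lambda_t\|_1\hat\nabla h_{j_t}(w_t)\big).$$
2. Draw $i_t$ uniformly from $\{1,\dots,m\}$, and set $u_{t+1}=u_t+s_te_{i_t}$, where
$$s_t=mD\,\mathrm{clip}_M\big(\langle\hat\nabla h_{i_t}(w_t),v_t\rangle+\hat h_{i_t}(w_t)-u_{t,i_t}\big).$$
3. Set $w_{t+1}=w_t+Dv_t$ and $v_{t+1}=\mathrm{clip}_1(v_t-\eta g_t)$.

*Output.* Split the iterations into consecutive windows of length $W$, and choose the window with the smallest $\|\sum_tg_t\|$. Return its first iterate $\hat w$ and its average multiplier $\hat\lambda$.

### 4.2 Convergence Analysis

Define
$$N_*(m,\nu,\epsilon)=\frac{1}{\epsilon\,(\nu\epsilon)^q}\Big(\frac1{\nu\epsilon}+m\Big).$$
For bounded variance this is $\nu^{-3}\epsilon^{-4}+m\nu^{-2}\epsilon^{-3}$. Below, $c>0$ is a small constant depending only on $r$, and $\tilde O$ hides powers of $\ell$ and constants depending on $r$.

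**Theorem 1.** Suppose Assumptions 1–4 hold. Let $\epsilon\le c$ under (R1), and $\epsilon\le c\min\{\nu,\kappa\}$ otherwise. With probability at least $1-p$, the output of Algorithm 1 is $O(\epsilon)$-stationary, and all iterates satisfy the following.

| Condition | For every $t\le T$ | Number of queries |
|---|---|---|
| (R1) | $\lVert[h(w_t)]_+\rVert\le\delta\epsilon$ | $\tilde O(N_*(m\nu^{-q},\nu,\epsilon))$ |
| (R2) | $h_{\max}(w_t)\le\nu\epsilon$ | $\tilde O(N_*(m,\nu,\epsilon))$ |
| (R3) | $h_{\max}(w_t)\le0$ | $\tilde O(N_*(m,\nu,\epsilon))$ |

**Remark:** Dividing $\epsilon$ by a constant gives an $\epsilon$-stationary output. On every run, $\|\hat\lambda\|_1\le\Lambda$ and $|h_k(\hat w)|=O(1/\epsilon)$. A polynomially small $p$ therefore also gives the guarantees in expectation used in [1].

By Lemma 2, the first row applies to the problem of [1]. It replaces $O(\epsilon^{-7}\delta^{-3})$ by
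$$\tilde O\big(m^{3/2}\delta^{-3}\epsilon^{-4}+m^3\delta^{-4}\epsilon^{-3}\big).$$
Under either hypothesis of Lemma 1, the corresponding later row gives $\tilde O(m^{3/2}\delta^{-3}\epsilon^{-4})$, because $\epsilon\le\nu$ then implies $m\le1/(\nu\epsilon)$.

### 4.3 Optimality

**Theorem 2.** Let $\epsilon,\nu\le c$. Consider any randomized algorithm, which may query anywhere in $\mathbb R^d$.

**(a)** Suppose it makes at most $c\,\epsilon^{-1}(\nu\epsilon)^{-q-1}$ queries. Then on some instance, with probability at least $3/4$, its output has $\|\nabla F+\nabla h\,\lambda\|>\epsilon$ or $h_{\max}>\nu$. This instance has $m$ identical constraints and satisfies the inequality in (R1) everywhere, with $\delta=\nu\sqrt m$.

**(b)** Suppose $\log(m/\nu)\le c/\epsilon$ and it makes at most $cN_*(m,\nu,\epsilon)$ queries. Then on some instance, with probability at least $3/4$, its output is not $\epsilon$-stationary or has $h_{\max}>\nu\epsilon$.

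All these instances satisfy Assumptions 1–3, and both (R2) and (R3) with $\kappa=1$. Their dimension depends on the parameters.

**Remark:** Part (b) matches the last two rows of Theorem 1. In part (a), $h_{\max}>\nu$ means $\|[h]_+\|>\delta$. Hence, for $r=2$ and $\epsilon\le\delta$, the regularity condition and KKT residuals of [1] require $\Omega(m^{3/2}\delta^{-3}\epsilon^{-4})$ queries.

## 5 Conclusion

We determined the sample complexity of (1), up to logarithms, jointly in $\epsilon$, $\nu$ and $m$, for every moment order $r\in(1,2]$. Three limitations remain. The algorithm needs to know $\nu$. When (R1) is assumed only at the iterates, we have not shown that the lower-order term is tight. Finally, the lower bounds concern the class defined by Assumptions 1–4, and their objectives are not contrastive losses.

## A Proofs

### A.1 Proof of Lemma 1

The first claim follows from the standard Ekeland argument. Let $V=\|[h]_+\|$, let $0<h_{\max}(w)\le\kappa$, and take $\delta'\in(0,\delta)$. The coercive function $V(x)+\delta'\|x-w\|$ has a minimizer $x$, and $V(x)\le V(w)\le\sqrt m\,\kappa$. If $V(x)>0$, then optimality gives $\|\nabla V(x)\|\le\delta'$, whereas the hypothesis gives $\|\nabla V(x)\|\ge\delta$. So $x\in\mathcal F$ and $\delta'\|x-w\|\le V(w)\le\sqrt m\,h_{\max}(w)$. Let $\delta'\uparrow\delta$.

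For the second claim, take $x=\nu\nabla h(\nabla h^\top\nabla h)^{-1}\mathbf 1$. Then $\nabla h^\top x=\nu\mathbf 1$ and $\|x\|\le\nu\sqrt m/\delta=1$. ∎

### A.2 Proof of Lemma 2

Let $\hat g^{(1)},\hat g^{(2)},\dots$ be independent samples with mean $g\in[c_g,C_g]$ and variance at most $\sigma_g^2$. Put $B=2(C_g^2+\sigma_g^2)/c_g$, $\beta=\sqrt{1-c_g/B}$ and $Z_j=1-\hat g^{(j)}/B$. Then $\mathbb EZ_j^2\le\beta^2$. Independently draw $J\ge0$ with $\Pr(J=j)=(1-\beta)\beta^j$, and set
$$Y=\frac{Z_1\cdots Z_J}{B(1-\beta)\beta^J}.$$
We have $\mathbb EY=B^{-1}\sum_{j\ge0}(1-g/B)^j=1/g$. Since $1-\beta\ge c_g/(2B)$, we also have $\mathbb EY^2\le B^{-2}(1-\beta)^{-2}\le4/c_g^2$ and $\mathbb EJ\le2B/c_g$.

Draw $i$ uniformly and form such estimates $Y_1,Y_2$ for $g_{1i},g_{2i}$. With independent gradient samples, $\tau(Y_1\hat\nabla g_{1i}+Y_2\hat\nabla g_{2i})$ is the required estimator. ∎

### A.3 Proof of Theorem 1

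Except in query counts, implied constants in this subsection are absolute and do not depend on $C_0$ or $C_1$. We take $C_1\ge84$, and $C_0$ large enough that $\ell\ge40$ and $me^{-\ell}\le\nu/56$. The parameters satisfy
$$\Lambda\alpha\le\epsilon/\ell,\qquad D\le\alpha,\qquad mDM\le\alpha/\ell,\qquad WD\le2\mu,\qquad1/\epsilon\le DT\le2/\epsilon.$$

We use two tools. First, if $b\ge R^{1-r}\,\mathbb E\|X\|^r$, then pointwise comparison gives
$$\|\mathbb E\,\mathrm{clip}_R(X)-\mathbb EX\|\le b,\qquad\mathbb E\|\mathrm{clip}_R(X)\|^2\le bR.\tag{4}$$
The second is Bernstein's inequality for martingales in Euclidean space [18]. Suppose the differences satisfy $\|\xi_t\|\le B$, and their conditional second moments sum to at most $V$. Then, with probability at least $1-2e^{-\ell}$,
$$\Big\|\sum_t\xi_t\Big\|\le\sqrt{2V\ell}+B\ell.\tag{5}$$
We apply (5) to $O(mT+T^2)$ sums. Since $T$ is polynomial in $\ell m/(\nu\epsilon)$, a large $C_0$ makes all these bounds hold together with probability at least $1-p$. The conclusions below hold on that event.

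**Initialization.** Suppose $\mathbb E\|X\|^r\le9$. By (4) and (5), the average of $\lceil\ell b^{-q}\rceil$ copies of $\mathrm{clip}_{b^{1-q}}(X)$ is within $O(b)$ of $\mathbb EX$. Thus $u_0$ costs $O(m\ell\alpha^{-q})$ queries.

Under (R3), first estimate each $h_k(w_{\rm old})$ within $\kappa/4$ and each gradient within $\nu/4$, using $O(m\ell\epsilon^{-q})$ queries. Select the constraints with estimated value at least $-\kappa/2$. Choose $x$ in the unit ball whose inner product with each selected estimated gradient is at least $3\nu/4$. Such an $x$ exists by (R3); if the estimates fail and none exists, use $x=0$. Set $w_0=w_{\rm old}-\epsilon x$.

Selected constraints then satisfy $h_k(w_0)\le-\epsilon\nu/2+\epsilon^2/2$, and the others satisfy $h_k(w_0)\le-\kappa/4+\epsilon$. Hence $h_{\max}(w_0)\le-\epsilon\nu/4\le\theta$.

**Lemma 3.** The penalty has the following properties.

1. $P\ge0$, $\nabla P\ge0$ and $\|\nabla P\|_1\le\Lambda$.
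2. For each $u$ there are $\Gamma_k\ge0$ with $\sum_k\Gamma_k\le2\Lambda/\alpha$ and $P(u+se_k)\le P(u)+s\,\partial_kP(u)+\Gamma_ks^2$ for $|s|\le\alpha$.
3. $P(h(w_0))\le\epsilon$. If $P(h(w))\le3\epsilon$, then $w$ satisfies the feasibility claim of Theorem 1.
4. If $P(u)\le4\epsilon$, then $\sum_k\partial_kP(u)|u_k|=O(\epsilon)$.
5. If an iterate $w$ has $P(h(w))\in[2\epsilon,3\epsilon]$, there is $x$ with $\|x\|\le1$ such that $\langle\nabla h(w)\nabla P(u),x\rangle\ge C_1/28$ whenever $\|u-h(w)\|_\infty\le20\alpha$.

*Proof for (2).* The gradient $\rho^2[u]_+/P(u)$ has norm at most $\rho$ and is $(\rho^2/\epsilon)$-Lipschitz. This gives item 1, and item 2 with $\Gamma_k=\rho^2/(2\epsilon)$. Item 3 holds because $w_0$ is feasible and $3\epsilon/\rho\le\delta\epsilon$. The sum in item 4 is at most $P(u)$.

For item 5, $P(h(w))\ge2\epsilon$ implies $\|\nabla P(h(w))\|\ge\rho/2$. By (R1), the vector $\nabla h(w)\nabla P(h(w))$ has norm at least $\delta\rho/2=C_1/2$. Let $x$ be its direction. Replacing $\nabla P(h(w))$ by $\nabla P(u)$ changes this vector by at most $\sqrt m\,(\rho^2/\epsilon)\,20\sqrt m\,\alpha=20/\ell\le1$.

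*Proof for (3).* Put $\pi=\nabla P(u)/\Lambda$. It is nonnegative and has total mass at most $1$, which gives item 1. We have $\partial_k^2P\le\Lambda\pi_k/\alpha$, and moving $u_k$ by at most $\alpha$ multiplies $\pi_k$ by at most $e$. So item 2 holds with $\Gamma_k=2\Lambda\pi_k/\alpha$. Item 3 follows from $h_{\max}(w_0)\le\theta$ and
$$\Lambda[\max_ku_k-\theta]_+\le P(u)\le\Lambda[\max_ku_k-\theta]_++\epsilon.\tag{6}$$

For item 4, indices with $u_k\ge\theta-\mu$ have $|u_k|\le8\mu$ and contribute at most $8\epsilon$ in total. Any other index has $u_k=\theta-\alpha y$ with $y>\ell$, and contributes at most $5\Lambda\alpha ye^{-y}\le5\epsilon e^{-\ell}$.

For item 5, (6) gives $\theta+\mu\le h_{\max}(w)\le\theta+3\mu$. Let $\mathcal A=\{k:h_k(w)\ge\theta-2\mu\}$. We claim that some $x$ in the unit ball has $\langle\nabla h_k(w),x\rangle\ge\nu/7$ for all $k\in\mathcal A$. Under (R3) this holds because $w\in\mathcal F$ and $6\mu\le\kappa$. Under (R2), take $w'\in\mathcal F$ within distance $\varrho=7\mu/\nu$ of $w$. For $k\in\mathcal A$, smoothness and $\mu\le\nu^2/C_1$ give
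$$\langle\nabla h_k(w),w-w'\rangle\ge2\mu-\varrho^2/2\ge\mu,$$
so $x=(w-w')/\varrho$ works.

Since $\max_ku_k\ge\theta$, the mass of $\pi$ is at least $1/2$. Its mass outside $\mathcal A$ is at most $me^{-\ell}\le\nu/56$. Therefore
$$\langle\nabla h(w)\pi,x\rangle\ge\frac\nu7\Big(\frac12-\frac\nu{56}\Big)-\frac\nu{56}\ge\frac\nu{28}.$$
Multiplying by $\Lambda$ finishes the proof. ∎

**Lemma 4.** For all $t\le T$, $\|u_t-h(w_t)\|_\infty\le18\alpha$. Moreover, for an absolute constant $C$ and every interval of iterations $I=[t_1,t_2)$,
$$P(u_{t_2})-P(u_{t_1})\le D\sum_{t\in I}\langle\nabla h(w_t)\lambda_t,v_t\rangle+C\Lambda\alpha(1+D|I|).\tag{7}$$

*Proof.* Let $\Delta_t=u_t-h(w_t)$, and let $t_*$ be the first time at which $\|\Delta_t\|_\infty>1$. All martingale differences in this proof are set to zero from time $t_*$ on.

For $t<t_*$, condition on the past and on $i_t=k$. The quantity clipped in step 2 has $r$-th moment at most $9$, and $M^{1-r}=\alpha$. So (4) yields
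$$|s_t|\le\frac\alpha\ell,\qquad\big|\mathbb Es_t-mD(\langle\nabla h_k(w_t),v_t\rangle-\Delta_{t,k})\big|\le9mD\alpha,\qquad\mathbb Es_t^2\le\frac{9mD\alpha^2}\ell.\tag{8}$$
Averaging over $i_t$ and using smoothness of $h_k$, we get
$$\Delta_{t+1,k}=(1-D)\Delta_{t,k}+Db_{t,k}+\xi_{t,k},\qquad|b_{t,k}|\le9\alpha+D/2\le10\alpha.$$
Here $\xi_{t,k}$ is a martingale difference bounded by $2\alpha/\ell$, with conditional second moment at most $9D\alpha^2/\ell$. Unroll the recursion and apply (5) with $V=9\alpha^2/\ell$. This gives $|\Delta_{t,k}|\le\alpha+10\alpha+7\alpha<1$ for all $t\le\min\{t_*,T\}$. Hence $t_*>T$, which proves the first claim.

By Lemma 3(2), $P(u_{t+1})-P(u_t)\le Y_t:=\lambda_{t,i_t}s_t+\Gamma_{i_t}s_t^2$. Conditionally on the past, (8) gives
$$\mathbb EY_t\le D\langle\nabla h(w_t)\lambda_t,v_t\rangle+D\Lambda(\|\Delta_t\|_\infty+27\alpha).$$
Also $|Y_t|\le(\lambda_{t,i_t}+\alpha\Gamma_{i_t})|s_t|$ and $\sum_k(\lambda_{t,k}+\alpha\Gamma_k)\le3\Lambda$. Therefore
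$$|Y_t|\le\frac{3\Lambda\alpha}\ell,\qquad\mathbb EY_t^2\le\frac{9\Lambda^2}m\cdot\frac{9mD\alpha^2}\ell.$$
By (5), the centered sum over $I$ is at most $\Lambda\alpha(\sqrt{162D|I|}+6)$, and (7) follows. ∎

**Lemma 5.** Let $G_t=\nabla F(w_t)+\nabla h(w_t)\lambda_t$. After enlarging $C$, every interval $I$ satisfies
$$\Big\|\sum_{I}(g_t-G_t)\Big\|\le C\Big(\epsilon|I|+\frac\ell\eta\Big),\qquad\sum_I\langle G_t,v_t\rangle\le-\Big\|\sum_IG_t\Big\|+C\Big(\epsilon|I|+\frac\ell\eta\Big).$$

*Proof.* Write $\mathbb E_t$ for expectation given the past. Before clipping, the vector in step 1 has conditional mean $G_t$ and $r$-th moment at most $4\Lambda^r$. Since $\Lambda^r\eta^{r-1}=\epsilon$, (4) gives $\|\mathbb E_tg_t-G_t\|\le4\epsilon$ and $\mathbb E_t\|g_t\|^2\le4\epsilon/\eta$.

For $\|x\|\le1$ we have $\|v_{t+1}-x\|^2\le\|v_t-\eta g_t-x\|^2$. Summing over $I$ and optimizing over $x$ gives
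$$\sum_I\langle g_t,v_t\rangle\le-\Big\|\sum_Ig_t\Big\|+\frac2\eta+\frac\eta2\sum_I\|g_t\|^2.$$
Each of $g_t$, $\langle g_t,v_t\rangle$ and $\eta\|g_t\|^2$ is bounded by $1/\eta$ and has conditional second moment at most $4\epsilon/\eta$. By (5), each centered sum has norm at most
$$\sqrt{8\epsilon|I|\ell/\eta}+2\ell/\eta=O(\epsilon|I|+\ell/\eta).$$
Their conditional means are within $4\epsilon$ of $G_t$, $\langle G_t,v_t\rangle$ and $0$, respectively. Both claims follow. ∎

Now fix $C_1=84(C+1)$, and take $C_0$ large enough that also $\ell\ge C+40$.

**Lemma 6.** $V_t:=P(h(w_t))\le3\epsilon$ for all $t\le T$.

*Proof.* Divide time into blocks of length $n=\lceil\ell/\eta\rceil$. Since $nD\le2\alpha$, the value $V_t$ changes by at most $2\Lambda\alpha$ over a block. Call a block *high* if its starting time $a$ has $V_a\in[2\epsilon,3\epsilon]$.

Within a high block, $\|u_t-h(w_a)\|_\infty\le20\alpha$. The vector $x$ of Lemma 3(5) at $w_a$ therefore satisfies
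$$\langle G_t,x\rangle\ge C_1/28-1-2\Lambda\alpha\ge C_1/28-2.$$
By Lemma 5 and $\|\nabla F\|\le1$, the sum over a complete high block obeys
$$\sum_t\langle\nabla h(w_t)\lambda_t,v_t\rangle\le n(3-C_1/28+2C)=-Cn.$$
By (7), $P(u_t)$ increases by at most $C\Lambda\alpha$ over any run of consecutive complete high blocks, however long. By Lemma 4, $V_t$ increases by at most $(C+36)\Lambda\alpha$ over such a run.

Suppose $t$ is the first time with $V_t>3\epsilon$. Let $a$ be the last block start before $t$ with $V_a\le2\epsilon$; it exists because $V_0\le\epsilon$. Every later block starting before $t$ is high. Allowing $2\Lambda\alpha$ each for the first block and the final, possibly incomplete, block gives
$$V_t\le2\epsilon+(C+40)\Lambda\alpha\le3\epsilon,$$
a contradiction. ∎

**Completing the proof.** Lemmas 6 and 3(3) give the feasibility claims. Lemmas 6 and 4 give $P(u_t)\le4\epsilon$ for all $t$.

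Add (7) on $[0,T)$ to the smoothness inequalities for $F$. Then apply Lemma 5 to each window $I$, using $\ell/\eta\le\epsilon W$. This gives
$$-3\le F(w_T)+P(u_T)-F(w_0)-P(u_0)\le-D\sum_I\Big\|\sum_{t\in I}G_t\Big\|+O(\epsilon DT).$$
Since $DT\ge1/\epsilon$, some window has $\|W^{-1}\sum_IG_t\|=O(\epsilon)$. By the first claim of Lemma 5, so does the selected window.

In that window $\|w_t-\hat w\|\le2\mu$. Hence
$$\|\nabla F(\hat w)+\nabla h(\hat w)\hat\lambda\|\le O(\epsilon)+2\mu(1+\Lambda)=O(\epsilon).$$
Also $\|u_t-h(\hat w)\|_\infty\le18\alpha+2\mu$ there. Averaging Lemma 3(4) over the window gives $\sum_k\hat\lambda_k|h_k(\hat w)|=O(\epsilon)$.

The total number of queries is
$$O(T)=\tilde O\Big(\frac1\epsilon\Big[\mu^{-q-1}+\frac\epsilon\alpha\,\mu^{-q}+m\alpha^{-q}\Big]\Big).$$
Up to logarithms, the middle term is dominated by the first for (3), and by the last for (2). Substituting $\mu=\nu\epsilon/C_1$ and the values of $\alpha$ gives the stated counts. ∎

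### A.4 Proof of Theorem 2

It suffices to meet the bounds in Assumptions 1–3 up to a constant. Dividing $F$ and $h$ by that constant then changes only $c$.

**Step 1: reduction to a finite maximum.** Let $\gamma=4\epsilon$ and $\beta=(\gamma\nu)^q$. We will choose a scale $\varrho$ and functions $f_1,\dots,f_m$ whose maximum satisfies $\gamma\varrho\,(f_{\max}(0)-\inf f_{\max})\le C'$, for an absolute constant $C'$. For $w=(x,\zeta)$ with $\zeta\in\mathbb R$, and $w_{\rm old}=0$, define
$$h_k(w)=\nu\big(\gamma\varrho\,[f_k(x/\varrho)-f_{\max}(0)]-\zeta\big).$$
Let $F$ be a fixed smooth Lipschitz function of $\zeta$ that is bounded below and equals $\zeta$ for $\zeta\ge-C'-2$. Its oracle is exact.

Moving along $\zeta$ verifies (R2) and (R3) globally. If the constraints are identical, the $\zeta$-coordinate also gives $\|\nabla h[h]_+\|\ge\nu\sqrt m\,\|[h]_+\|$.

A constraint query draws $\xi\sim\mathrm{Bernoulli}(\beta)$. It returns the value and gradient of $h_k$ with $f_k$ replaced by $f_k+(\xi/\beta-1)R$. The *masked part* $R$ will satisfy $|R|=O(1/\varrho)$ and $\|\nabla R\|=O(1)$. This oracle is unbiased. Its noise has $r$-th moment $O(1)$, because $\mathbb E|\xi/\beta-1|^r\le2(\gamma\nu)^{-r}$.

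Suppose $h_{\max}(w)\le\nu$ and $\|\nabla F+\nabla h\,\lambda\|\le\epsilon$. Then $\zeta\ge-C'-1$, so the $\zeta$-coordinate of the residual gives $\nu\|\lambda\|_1\ge1/2$. Put $\pi=\lambda/\|\lambda\|_1$. At the point $x/\varrho$,
$$\Big\|\sum_k\pi_k\nabla f_k\Big\|\le\frac12.\tag{9}$$
If, in addition, $(w,\lambda)$ is $\epsilon$-stationary and $h_{\max}(w)\le\nu\epsilon$, then
$$\sum_k\pi_k(f_{\max}-f_k)\le\frac{3\epsilon}{\gamma\varrho}\le\frac1\varrho.\tag{10}$$

**Step 2: one link of the chain.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Since $1-\psi$ is nonnegative with bounded second derivative, $(\psi')^2=O(1-\psi)$. For $H\ge2$, let
$$\chi(s)=\int_0^s\psi(t)(1-\psi(t-H))\,dt.$$
This function is nondecreasing, vanishes for $s\le1/2$, has slope $1$ on $[1,H]$, and is at most $H+1$.

For a unit vector $a\in\mathbb R^n$ and a large absolute constant $A$, define
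$$\Phi(z)=\sqrt{1+\|z\|^2},\qquad c_a(z)=\langle a,z\rangle-\tfrac12\Phi(z),\qquad Q_a(z,y)=\Phi(z-y)-A\chi(c_a(z)).$$
The function $c_a$ is concave, with $1/2\le\|\nabla c_a\|\le3/2$. The gradient and Hessian of $Q_a$ are $O(1)$.

**Lemma 7.** If $c_a(z)\in[1,H]$, then $\|\nabla_zQ_a\|\ge A/2-1$. If $c_a(z)\le1$ and $\|y-10a\|\le1$, then $\|\nabla_zQ_a\|\ge4/5$.

*Proof.* The first claim follows from $\chi'=1$ on $[1,H]$. For the second, $c_a(y)\ge10-\sqrt{101}/2-3/2>3$, so $\|y-z\|\ge4/3$. Concavity gives $\langle\nabla c_a(z),y-z\rangle\ge0$. Thus
$$\langle\nabla_zQ_a,z-y\rangle\ge\frac{\|z-y\|^2}{\Phi(z-y)}\ge\frac45\|z-y\|.\qquad∎$$

Both instances use blocks $z_1,\dots,z_K\in\mathbb R^n$ and independent uniform *keys* $a_j\in\{\pm1/\sqrt n\}^n$. Write $c_j=c_{a_j}(z_j)$, $s_j=\psi(c_j/H)$ and $s_0=1$. We show that a successful output must have $c_K>0$.

**Step 3: Instance I.** Take $\varrho=\gamma\nu$, $K=\lceil1/(\gamma\varrho)\rceil$, $H=2$, and $n$ as large as needed in Step 5. Let every $f_k$ equal
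$$f(z)=\sum_{j=1}^KQ_{a_j}(z_j,10s_{j-1}a_j).$$
Each block occurs in at most two terms. So the Hessian is $O(1)$, the gradient is $O(\sqrt K)$, and $f(0)-\inf f=O(K)$. Consequently $h_k$ has gradient and Hessian $O(1)$. The value $f(0)$ does not depend on the keys.

At a query point, let $j=1+\max\{i:c_i>0\}$, with $\max\emptyset=0$. Holding this index fixed, take
$$R=\Phi(z_j-10s_{j-1}a_j)-\Phi(z_j),$$
or $R=0$ if $j>K$. Its value and gradient are $O(1)$.

Suppose $c_K\le0$. If some $c_j\in[1,H]$, then $\|\nabla_{z_j}f\|\ge A/2-O(1)\ge1$, where the $O(1)$ term does not depend on $A$. Otherwise every $s_i$ is locally constant and equals $0$ or $1$. The first $j$ with $c_j<1$ then has $s_{j-1}=1$, so Lemma 7 gives $\|\nabla_{z_j}f\|\ge4/5$. In both cases (9) fails.

**Step 4: Instance II.** Take $\varrho=\gamma$ and $n=H=K=\lceil1/\gamma\rceil$. Assume $m\ge2K$, and let $S=\lfloor m/(2K)\rfloor$. Index the constraints by $k=(i,l,\sigma)$, with $1\le i\le K$, $1\le l\le S$ and $\sigma=\pm1$. Pad with duplicates to reach $m$ constraints.

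For each key coordinate $a_{ji}$, draw an independent uniform *slot* $l_{ji}\in\{1,\dots,S\}$. Define
$$b_{jk}=\mathbf 1\{l=l_{ji},\ \sigma=-\mathrm{sign}(a_{ji})\},\qquad\omega_j=(1-s_j)\prod_{j'<j}s_{j'}.$$
With an additional variable $y\in\mathbb R^K$, let
$$f_k(z,y)=\sum_{j=1}^KQ_{a_j}\big(z_j,y/\sqrt K\big)+4K\sigma y_i+R_k(z),\qquad R_k=80K\sum_j\omega_jb_{jk}.$$
The masked part is $R_k$.

*Bounds.* The function $B=\sum_j\omega_jb_{jk}$ is multilinear in $s\in[0,1]^K$ and takes values in $[0,1]$. Its mixed second derivatives are at most $2$ in absolute value, and $|\partial_jB|\le\prod_{j'<j}s_{j'}$. Each $s_j$ depends only on $z_j$ and has gradient and Hessian $O(1/K)$. Therefore $|R_k|\le80K$, $\|\nabla^2R_k\|=O(1)$, and
$$\|\nabla R_k\|^2=O\Big(\sum_j(1-s_j)\prod_{j'<j}s_{j'}\Big)=O(1).$$

The linear map $(z,y)\mapsto(z_j-y/\sqrt K)_j$ has norm at most $\sqrt2$. So $f_k$ has Hessian $O(1)$ and gradient $O(K)$. Also $f_{\max}(0)=81K$ and $\inf f_{\max}\ge-AK(K+1)$. Thus Step 1 applies, and $h_k$ has gradient and Hessian $O(1)$, with $-O(1)\le h_k(0)\le0$.

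*No solution has $c_K\le0$.* Suppose $c_K\le0$ and (10) holds. If some $c_j\in[1,H]$, then (9) fails as in Step 3. Otherwise let $j$ be the first index with $c_j<1$. Locally, $\omega_j=1$ and all other weights vanish. Put $y^*=10\sqrt K\,a_j$ and $E=\|y-y^*\|_\infty$.

If $E\le1$, then $\|y/\sqrt K-10a_j\|\le1$. Lemma 7, applied to block $z_j$, contradicts (9).

If $E>1$, write $\phi_k(y)=\sigma y_i+20b_{jk}$, so that $f_k-4K\phi_k$ is locally independent of $k$. By construction, $\phi_k(y^*)\le10$ for all $k$, and $\max_k\phi_k(y)=10+E$. Since $1/\varrho\le K$, (10) gives
$$\Big\langle\sum_k\pi_k\nabla\phi_k,\ y-y^*\Big\rangle\ge E-\frac14\ge\frac E2.$$
Hence $\|\sum_k\pi_k\nabla\phi_k\|\ge1/(2\sqrt K)$. The $Q$-terms contribute at most $\sqrt K$ to the norm of the $y$-gradient. So $\|\sum_k\pi_k\nabla_yf_k\|\ge2\sqrt K-\sqrt K\ge1$, which again contradicts (9).

**Step 5: reaching the last link takes many queries.** Run an algorithm with $N$ queries against a simulator. The simulator keeps an index $J$, initially $1$. Links $j<J$ are *open*, meaning that all their random data are disclosed. It answers each query after replacing $c_j$ by $0$ for all $j\ge J$. This is the true answer unless the query has $c_j>0$ for some $j\ge J$, which we call a *lucky guess*.

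In Instance I, an answer with $\xi=0$ depends only on open links. Indeed, the only other key that could appear is $a_J$, and its term is either masked or has $s_{J-1}=0$ locally. An answer with $\xi=1$ may also depend on $a_J$, and the simulator then opens link $J$. By Markov's inequality,
$$\Pr(\text{all links open})\le N\beta/K.\tag{11}$$

In Instance II, an answer with $\xi=0$ again depends only on open links. Since $\omega_j=0$ for $j>J$, an answer to $(i,l,\sigma)$ with $\xi=1$ additionally depends only on whether $l=l_{Ji}$ and, if so, on $a_{Ji}$. If $a_{Ji}$ is still undisclosed, call such a query an *examination* of that coordinate. The simulator applies three rules.

- At each examination, it reveals whether $l=l_{Ji}$.
- It discloses $(l_{Ji},a_{Ji})$ when the slot is found, or when the coordinate has been examined at least $S/2$ times.
- It opens link $J$ once at least $K/16$ of its coordinates have been disclosed in this way.

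At an examination, the slot is conditionally uniform among at least $S/2$ candidates, so it is found with probability at most $2/S$. Every other disclosure under the second rule uses at least $S/2$ examinations. The expected number of examinations is at most $N\beta$, so the expected number of disclosures under this rule is at most $4N\beta/S$. Opening all links needs $K^2/16$ of them. Since $SK\ge m/4$,
$$\Pr(\text{all links open})\le\frac{64N\beta}{SK^2}\le\frac{256N\beta}{mK}.\tag{12}$$

In both simulations, a closed key has fewer than $n/16$ disclosed coordinates. Given the history, its other coordinates are independent and uniform. The disclosed ones contribute at most $\|z_j\|/4$ to $\langle a_j,z_j\rangle$, while $c_j>0$ requires $\langle a_j,z_j\rangle>\|z_j\|/2$. By Hoeffding's inequality, this has conditional probability at most $e^{-n/32}$.

A lucky guess among the queries and the output therefore has probability at most $(N+1)Ke^{-n/32}$. In Instance I this is at most $1/8$ for large $n$. In Instance II it is at most $1/8$ because $n\ge1/(4\epsilon)$, $N\le cN_*$ and $\log(m/\nu)\le c/\epsilon$.

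For a small constant $c'$, the bound (11) is at most $1/8$ when $N\le c'\epsilon^{-1}(\nu\epsilon)^{-q-1}$. The bound (12) is at most $1/8$ when $N\le c'm\epsilon^{-1}(\nu\epsilon)^{-q}$. In either case, with probability at least $3/4$, the simulated and true runs coincide and the output has $c_K\le0$. By Steps 3 and 4, that output fails. Averaging over the keys and slots yields a fixed instance with at least this failure probability.

Instance I proves (a). For (b), use Instance I if $m\le1/(\nu\epsilon)$. Otherwise $m\ge2K$, and Instance II applies. In each case the relevant term is at least $N_*/2$. ∎
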